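\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\atom}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Worst-Case Indistinguishability of Normal Distributions and its Application to Privacy Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-Case Indistinguishability of Normal Distributions}
\institute{}
\maketitle

\begin{abstract}
We determine the worst-case privacy of Gaussian-output algorithms whose mean and covariance both depend on the data. The NDIS lemma of Wei, Lu, Magdon-Ismail and Zikas evaluates the hockey-stick divergence $\delta(\eps)$ of one given pair of Gaussians. A privacy proof needs its maximum over all pairs that a sensitivity bound permits, and for this maximum only upper bounds were available.

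\begin{quote}\emph{Given only their sensitivity, which two Gaussians are easiest to tell apart?}\end{quote}

Our answer is a \emph{comparison theorem}. We encode a Gaussian pair of any dimension as a measure on the line, and show that an ordering of the tails of two such measures orders their divergences beyond an explicit, sharp threshold on $\eps$. Two consequences follow. First, every pair is bounded by a one-dimensional pair with the same KL divergence, which gives a closed form in the normal CDF. Second, under Mahalanobis sensitivity of the mean and nuclear- or Frobenius-norm sensitivity of the log-covariance ratio, one explicit pair is exactly the worst case, whether or not the covariances are Loewner-comparable.

This gives the optimal calibration rule for these sensitivities whenever $\delta\le10^{-3}\min\{\eps,1\}$. For nuclear-norm sensitivity and \emph{every} $\eps$, we reduce the worst case to six real parameters and two counts, regardless of the dimension.
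\end{abstract}

\section{Introduction}

A mechanism is $(\eps,\delta)$-differentially private (DP) if its outputs $X,Y$ on any ordered pair of neighboring databases satisfy $\delta_{X,Y}(\eps)\le\delta$, where
\[
\delta_{X,Y}(\eps)=\sup_{\mathcal S}\bigl(\Pr[X\in\mathcal S]-e^\eps\Pr[Y\in\mathcal S]\bigr).
\]
This is the hockey-stick divergence. Following Wei et al.~\cite{WLMZ}, we call it the \emph{indistinguishability} (IS) of the pair.

We consider mechanisms for which $X$ and $Y$ are multivariate Gaussians. If the covariance is fixed, the problem is solved: the IS increases with the Mahalanobis distance between the means, so a sensitivity bound identifies the worst pair~\cite{BW}. In random projection, posterior sampling and covariance-aware estimation, the covariance moves as well. The NDIS lemma~\cite[Lemma~1 and Theorem~1]{WLMZ} still gives the IS of each pair exactly. However, a sensitivity bound now leaves open how the change of covariance is spread over the eigenvalues, which directions expand or contract, and where the mean shift points. All of these affect the IS.

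The general bound of~\cite[Theorem~2]{WLMZ} handles this by assuming that the covariances are Loewner-comparable and splitting $\eps$ between a mean shift and a covariance shift. The assumption typically fails when a record is replaced. The split can return about $\sqrt\delta$ when the truth is $\delta$ (Section~\ref{sec:tool1}). This leaves two questions.

\medskip\noindent\textbf{Q1.} \emph{When is one pair of Gaussians more distinguishable than another?}

\medskip\noindent\textbf{Q2.} \emph{What is the best DP guarantee that follows from the sensitivity of a Gaussian-output algorithm?}

\subsection{Our Contributions.}

We extend the exact description of IS from a single pair to a whole sensitivity class.

\medskip\noindent\textbf{Comparison theorem and toolbox.}
We attach to each pair a \emph{spectral measure}, of total mass twice its KL divergence, which records mean and covariance shifts on the same axis. Theorem~\ref{thm:main} says that a pair is dominated by any pair with expanding covariance whose measure has heavier tails. This holds for $\eps\ge\KL+2A$, where $\KL$ belongs to the dominating pair and $A$ bounds the relative change of variance in any direction. The constant $2$ is optimal. As a first tool we obtain a closed-form bound for arbitrary Gaussians, with no Loewner assumption and no splitting of $\eps$ (Theorem~\ref{thm:closed}).

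\medskip\noindent\textbf{The exact worst case.}
Beyond the threshold, the worst pair of a sensitivity class expands the covariance in as few directions as possible and shifts the mean along the most expanded one (Theorem~\ref{thm:worst}). Our classes include that of~\cite[Definition~5]{WLMZ}, and dropping its Loewner requirement does not increase the maximum. Below the threshold we do not obtain a closed form, but for nuclear-norm sensitivity we reduce the maximization exactly to a fixed number of variables (Theorem~\ref{thm:all}).

\medskip\noindent\textbf{Applications.}
We show that, in the same range, ridge-regularized random projection protects any block of rows as well as it protects one row of the same total norm (Theorem~\ref{thm:rp}). We then give a necessary and sufficient calibration rule for Gaussian-output algorithms of given sensitivity (Theorem~\ref{thm:cal}). This also repairs the rule of~\cite[Theorem~7]{WLMZ}, which as stated can certify a mechanism that is not DP (Remark~\ref{rem:error}).

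\section{Related Work}

For $\eps=0$ the IS is the total variation distance. It is known up to constant factors~\cite{DMR,AAL} and can be computed to any relative accuracy~\cite{BFS}. For general $\eps$, the NDIS formula has been applied to auditing~\cite{WLMZ,AWSMZ}. These works evaluate or estimate the divergence of a given pair.

\medskip\noindent\textbf{Data-dependent covariance.}
Brown et al.~\cite{BGSUZ} and Duchi, Haque and Kuditipudi~\cite{DHK} bound the IS under nuclear-norm stability of the covariance. Alabi et al.~\cite{AKTVZ} treat repeated samples under Frobenius-norm stability. R\'enyi divergences have been used for Gaussian sketches~\cite{Lev} and Gaussian process posterior sampling~\cite{Mac}. These analyses pass through concentration inequalities or R\'enyi conversions, and so give upper bounds on $\delta$. To our knowledge, the exact worst case over such sensitivity classes has not been determined before.

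\medskip\noindent\textbf{Comparison of quadratic forms.}
The closest techniques come from work on weighted sums of gamma variables, by Bock et al.~\cite{BDHP}, Sz\'ekely and Bakirov~\cite{SB}, Roosta-Khorasani and Sz\'ekely~\cite{RS}, and Hallman~\cite{Hal}. From them we take the idea of differentiating a Laplace transform along a path, which inserts exponential variables and reduces a comparison to locating a mode. Proposition~\ref{prop:major} is an analogue for IS of the log-majorization theorem in~\cite{BDHP}. Those papers compare tail probabilities of \emph{central} forms, and for indefinite forms the start of the tail region is left as a conjecture in~\cite{Hal}. Our forms are noncentral and indefinite, and their densities need not be unimodal. The spectral measure, the mode bounds in Lemmas~\ref{lem:mode} and~\ref{lem:signed}, and Proposition~\ref{prop:two} are what we add to handle them.

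We also use Kwapie\'n's argument~\cite{Kwa} that Ehrhard's inequality places the median of a convex function below its mean. Infinitely divisible privacy losses, which appear along our paths, are studied for other purposes in~\cite{PMK}.

\section{Preliminaries}

Throughout, $\eps\ge0$. The letter $Z$ denotes standard normals, with density $\varphi$ and CDF $\Phi$. The letter $E$ denotes exponentials of mean one, and $G$ a sum of two of them. Summands are always independent, $f_W$ is the density of $W$, and matrix norms without a subscript are operator norms.

For $X\sim\cN(\mu_1,\Sigma_1)$ and $Y\sim\cN(\mu_2,\Sigma_2)$ with $\Sigma_1,\Sigma_2\succ0$, let
\[
m=\Sigma_2^{-1/2}(\mu_1-\mu_2),\qquad R=\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}.
\]
After an affine bijection, $X\sim\cN(m,R)$, $Y\sim\cN(0,I_d)$ and $R=\diag(e^{\ell_1},\dots,e^{\ell_d})$. We identify the pair with $(m,R)$. Put $a_i=e^{\ell_i}-1$ and $\kappa(u)=e^u-1-u$. Then $\kappa(u)\le\kappa(|u|)$ and $2\,\KL(X\|Y)=\|m\|^2+\sum_i\kappa(\ell_i)$. In these coordinates the NDIS lemma reads
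\begin{equation}\label{eq:ndis}
\delta_{X,Y}(\eps)=\Ex\,(1-e^{\eps-L})_+,\quad
L=\sum_{i}\Bigl(\frac{a_iZ_i^2-\ell_i+m_i^2}{2}+m_ie^{\ell_i/2}Z_i\Bigr).
\end{equation}

Let $H_n(\eps;\mu,\tau)$ be the IS of $(\mu e_1,\tau I_n)$, where $\mu\ge0$. For $\tau>1$, put $s=(\mu^2+(\tau-1)(2\eps+n\log\tau))^{1/2}$. Completing the square shows that the likelihood ratio exceeds $e^\eps$ exactly when $\|(\tau-1)x+\mu e_1\|>s\sqrt\tau$. Hence
\begin{equation}\label{eq:H}
H_n(\eps;\mu,\tau)=Q_{n/2}\Bigl(\frac{\mu\sqrt\tau}{\tau-1},\frac{s}{\tau-1}\Bigr)
-e^\eps Q_{n/2}\Bigl(\frac{\mu}{\tau-1},\frac{s\sqrt\tau}{\tau-1}\Bigr),
\end{equation}
where $Q_{n/2}(x,y)=\Pr[\|Z+xe_1\|>y]$, with $Z\in\Real^n$, is the Marcum function. In particular $Q_{1/2}(x,y)=\Phi(x-y)+\Phi(-x-y)$. For $\tau=1$ we have the Gaussian mechanism~\cite{BW}: $H_n(\eps;\mu,1)=\Phi(\frac\mu2-\frac\eps\mu)-e^\eps\Phi(-\frac\mu2-\frac\eps\mu)$, which is $0$ when $\mu=0$.

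We use the following classical results.

\begin{fact}[Ehrhard~\cite{Ehr}]\label{f:ehr}
If $h:\Real^n\to\Real$ is convex, then $t\mapsto\Phi^{-1}(\Pr[h(Z)\le t])$ is concave on the interval where it is finite.
\end{fact}

\begin{fact}[Unimodality~\cite{DJ,Yam}]\label{f:uni}
Log-concave laws on $\Real$ are closed under convolution and weak limits. The convolution of a log-concave law with a unimodal law is unimodal (Ibragimov). Self-decomposable laws, including those of $\sum_ic_iZ_i^2$ with real $c_i$, are unimodal (Yamazato). Every unimodal law is the law of $y_0+U\xi$, with $y_0$ constant and $U$ uniform on $[0,1]$ and independent of $\xi$ (Khinchin).
\end{fact}

For $x,y\in[0,\infty)^d$, write $x\prec_wy$ if, for every $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$.

\begin{fact}[Weak majorization~\cite{MOA}]\label{f:maj}
If $x\prec_wy$, then $\sum_ig(x_i)\le\sum_ig(y_i)$ for every convex nondecreasing $g$. If $0\le x_i\le c$ and $\sum_ix_i\le t$, then $x\prec_wy$ for the \emph{greedy} vector $y_i=\min\{c,(t-(i-1)c)_+\}$.
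\end{fact}

\section{The Comparison Theorem and Toolbox}

\begin{definition}[Spectral measure]
The \emph{spectral measure} of $(m,R)$ is the measure $\omega$ on $(-1,\infty)$ given by
\[
\int g\,d\omega=\sum_{i}\Bigl(m_i^2\,g(a_i)+\int_0^{\ell_i}(e^u-1)\,g(e^u-1)\,du\Bigr).
\]
We write $\omega\sqsubseteq\omega'$ if $\omega[t,\infty)\le\omega'[t,\infty)$ for all real $t$.
\end{definition}

The measure is positive for either sign of $\ell_i$. Its total mass is $|\omega|=2\,\KL(X\|Y)$, and
\begin{equation}\label{eq:tail}
\omega[e^u-1,\infty)=\sum_{i:\,\ell_i\ge u}\bigl(m_i^2+\kappa(\ell_i)-\kappa(u)\bigr)\qquad(u>0).
\end{equation}
Drawing $r$ independent samples replaces $\omega$ by $r\omega$. We write $\atom a$ for the unit mass at $a$, so a pure mean shift has measure $\|m\|^2\atom0$.

The next lemma shows that the IS depends on the pair only through $\omega$. It also defines an IS for measures that come from no Gaussian pair, which lets us interpolate between pairs of different dimensions. Call a finite positive measure \emph{admissible} if it has compact support in $(-1,\infty)$.

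\begin{lemma}[Spectral form of NDIS; Proof is in Appendix~\ref{app:spec}]\label{lem:spec}
For each admissible $\omega$ there is a random variable $L_\omega$ of mean $|\omega|/2$ such that
\begin{equation}\label{eq:mgf}
\Ex\,e^{zL_\omega}=\exp\Bigl(\frac{z(z+1)}2\int\frac{\omega(da)}{1-az}\Bigr)
\end{equation}
whenever $a\,\mathrm{Re}\,z<1$ on the support of $\omega$. Let $\delta_\omega(\eps)=\Ex(1-e^{\eps-L_\omega})_+$.
\begin{enumerate}
\item[(i)] If $\omega$ is the spectral measure of $(X,Y)$, then $\delta_{X,Y}=\delta_\omega$.
\item[(ii)] $\delta_\omega(\eps)$ is jointly continuous in $\eps$ and $\omega$, for weak convergence of measures on a fixed compact subset of $(-1,\infty)$.
\item[(iii)] Let $\omega,\omega'$ be admissible with atoms at $0$, and let $w\ge0$. Put $F_\omega(a)=f_{L_\omega+aE}(\eps)$ and $\omega_t=(1-t)\omega+t\omega'$. Then $F_\omega>0$, and
\begin{gather}
\frac{d}{dt}\delta_{\omega_t}(\eps)=\frac12\int F_{\omega_t}\,d(\omega'-\omega),\label{eq:line}\\
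\frac{d}{db}\delta_{\omega+w\atom b}(\eps)=\frac w2F'_{\omega+w\atom b}(b),\qquad
F_\omega'(a)=-f'_{L_\omega+aG}(\eps).\label{eq:move}
\end{gather}
\end{enumerate}
\end{lemma}

Thus adding mass always increases the IS. Moving mass to the right increases it when a certain density is decreasing at $\eps$. Our main theorem says how large $\eps$ must be for this to yield a comparison.

\begin{theorem}[Comparison theorem; Proof is in Appendix~\ref{app:main}]\label{thm:main}
Let $(X,Y)=(m,R)$ and $(X',Y')=(m',R')$ be Gaussian pairs of any dimensions, with spectral measures $\omega\sqsubseteq\omega'$ and with $R'\succeq I$. Let $A=\max\{\|R-I\|,\|R'-I\|\}$. Then
\[
\delta_{X,Y}(\eps)\le\delta_{X',Y'}(\eps)\qquad\text{for all }\ \eps\ge\KL(X'\|Y')+2A.
\]
\end{theorem}

The proof deforms $\omega$ into $\omega'$ in two stages. The first sweeps the mass on the negative axis to $0$, always moving the leftmost point. The relevant density may have several modes. We decompose it into log-concave pieces by conditioning on the largest scale at which a jump occurs, and bound the mode of each piece. The second stage interpolates linearly to $\omega'$. There the relevant variable is a limit of convex functions of a Gaussian vector, and Ehrhard's inequality makes its density decrease beyond its mean.

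The threshold is sharp, and it is met automatically at the values of $\delta$ used in DP.

\begin{proposition}[The threshold; Proof is in Appendix~\ref{app:thr}]\label{prop:thr}
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} is false if $2A$ is replaced by $cA$ for any $c<2$.
\item[(ii)] If $R'\succeq I$ and $\delta_{X',Y'}(\eps)\le10^{-3}\min\{\eps,1\}$, then $\eps\ge\KL(X'\|Y')+2\|R'-I\|$.
\end{enumerate}
\end{proposition}

\subsection{Tool 1: A Closed Form for Arbitrary Pairs}\label{sec:tool1}

Two numbers suffice to bound the IS: the KL divergence and the largest variance ratio.

\begin{theorem}[Reduction to one dimension; Proof is in Appendix~\ref{app:tools}]\label{thm:closed}
For any Gaussian pair, let $K=\KL(X\|Y)$, $\tau=\max\{1,\|R\|\}$ and $\mu=\sqrt{2K-\kappa(\log\tau)}$. For all $\eps\ge K+2\|R-I\|$,
\[
\delta_{X,Y}(\eps)\le H_1(\eps;\mu,\tau).
\]
If $R\succeq I$, then also $\delta_{X,Y}(\eps)\ge H_1(\eps;\sqrt{2K},1)$ in this range.
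\end{theorem}

The upper bound is the IS of a pair with the same $K$ and $\tau$, so no smaller function of these two numbers is valid.

To compare with~\cite[Theorem~2]{WLMZ}, take $m=\Delta e_1$ and $\ell_i=\Delta\sqrt{2/d}$, and let $d\to\infty$. The mean and the covariance each contribute $\Delta^2\atom0$ to the limiting measure. By Lemma~\ref{lem:spec}(ii), both of our bounds converge to the true limit $H_1(\eps;\sqrt2\Delta,1)$. A split of $\eps$ leaves at most $\eps/2$ for one of the two parts. So even with both parts evaluated exactly, the split bound is at least $H_1(\eps/2;\Delta,1)$ in the limit. As $\eps\to\infty$, the logarithms of these two values are asymptotic to $-\eps^2/(4\Delta^2)$ and $-\eps^2/(8\Delta^2)$.

\subsection{Tool 2: The Worst Pair of a Sensitivity Class}

\begin{definition}[Sensitivity class]\label{def:class}
Fix $d\ge1$, $p\in[1,2]$, $\Delta\ge0$ and $0\le\rho\le\nu$. The class $\cC_p(\Delta,\rho,\nu)$ consists of the pairs $(m,R)$ in dimension $d$ with
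\[
\|m\|\le\Delta,\qquad\|R^{-1/2}m\|\le\Delta,\qquad\|\ell\|_\infty\le\rho,\qquad\|\ell\|_p\le\nu.
\]
Its \emph{aligned pair} has $m^\star=\Delta e_1$ and $\ell_i^\star=\min\{\rho,(\nu^p-(i-1)\rho^p)_+^{1/p}\}$.
\end{definition}

Assuming $\rho\le\nu$ loses nothing, and the class is closed under exchanging $X$ and $Y$. The conditions of~\cite[Definition~5]{WLMZ}, which apply to both orders of each pair, describe the subset of $\cC_1$ in which the $\ell_i$ are all nonnegative or all nonpositive. We call this the \emph{Loewner subclass}. It contains the aligned pair.

\begin{theorem}[Exact worst case; Proof is in Appendix~\ref{app:tools}]\label{thm:worst}
Let $\delta_r^\star(\eps)$ be the IS of $r$ independent samples from the aligned pair. Suppose that
\[
\eps\ge\frac r2\Bigl(\Delta^2+\sum_i\kappa(\ell_i^\star)\Bigr)+2(e^\rho-1),
\]
which holds whenever $\delta_r^\star(\eps)\le10^{-3}\min\{\eps,1\}$. Then
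\[
\max_{(X,Y)\in\cC_p(\Delta,\rho,\nu)}\delta_{X^{\otimes r},Y^{\otimes r}}(\eps)=\delta_r^\star(\eps).
\]
If $\nu^p=k\rho^p$ for an integer $1\le k\le d$, this value is $H_{rk}(\eps;\sqrt r\Delta,e^\rho)$.
\end{theorem}

For other $\nu$, the value is a single evaluation of the NDIS formula.

Taking $p=2$ and $\rho=\nu$ shows that the worst case under a Frobenius bound $\|\log R\|_F\le\nu$ is one-dimensional, whatever $d$ is. For equal means, \eqref{eq:H} and $\Pr[|Z|>t]\le e^{-t^2/2}$ give $H_1(\eps;0,e^\nu)\le e^{-\eps/(e^\nu-1)}$. The threshold is then at most $\frac52(e^\nu-1)$, so $\eps=(e^\nu-1)\log(1/\delta)$ suffices for $\delta\le e^{-5/2}$. The corresponding lemma in~\cite{DHK} needs $\eps\ge6\nu\log(2/\delta)$, about six times more for small $\nu$. It also assumes that $R-I$ and $R^{-1}-I$ have nuclear norm at most $\nu$, which is stronger because $2|u|\le|e^u-1|+|e^{-u}-1|$.

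\subsection{Tool 3: The Worst Case at Every $\eps$}

Below the threshold, moving mass to the right can decrease the IS. Two structural statements nevertheless hold without restriction on $\eps$. The first concerns directions in which the mean does not move. Write $\ell_i^\pm=(\pm\ell_i)_+$.

\begin{proposition}[Concentrating the covariance shift; Proof is in Appendix~\ref{app:all}]\label{prop:major}
Let $(m,R)$ and $(m,R')$ be in diagonal form. Let $J\subseteq[d]$ be such that $m_i=0$ on $J$ and $\ell_i=\ell'_i$ outside $J$. If $(\ell_i^\pm)_{i\in J}\prec_w((\ell_i')^\pm)_{i\in J}$ for both signs, then the IS of $(m,R)$ is at most that of $(m,R')$ at every $\eps$.
\end{proposition}

\begin{proposition}[Concentrating the mean shift; Proof is in Appendix~\ref{app:all}]\label{prop:two}
Fix $R$ and $\eps$. Subject to $\|m\|\le\Delta$ and $\|R^{-1/2}m\|\le\Delta$, the IS of $(m,R)$ is maximized by some $m$ in the span of two eigenvectors of $R$.
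\end{proposition}

For the second proposition we show that the first-order conditions cannot hold at three distinct eigenvalues. The conditions at the outer two produce a tangency, and unimodality then forces a strict inequality at the middle one. Together, the propositions leave only a few free variables.

\begin{theorem}[Proof is in Appendix~\ref{app:all}]\label{thm:all}
For every $\eps\ge0$, the maximum IS over $\cC_1(\Delta,\rho,\nu)$ is attained at a pair with
\[
m_i=0\ \text{ for } i>2,\qquad \ell_i\in\{-\rho,0,\rho\}\ \text{ for } i>4.
\]
The same holds for the Loewner subclass.
\end{theorem}

Such a pair is specified by $m_1,m_2,\ell_1,\dots,\ell_4$ and the multiplicities of $\pm\rho$.

\section{Random Projection with Many Rows per User}

Ridge-regularized random projection maps $D\in\Real^{n\times d}$ to $r$ independent samples from $\cN(0,D^\top D+\lambda I_d)$, where $\lambda>0$. Removing one row changes this covariance by a rank-one matrix, and~\cite[Lemma~4]{WLMZ} gives the resulting IS. A user who owns several rows can change it in many directions. Call two databases \emph{$l$-neighbors} if one is obtained from the other by inserting a block $B$ of any number of rows with $\|B\|_F\le l$.

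\begin{theorem}[Proof is in Appendix~\ref{app:apps}]\label{thm:rp}
Let $A=l^2/\lambda$ and $\eps\ge\frac r2(A-\log(1+A))+2A$. The maximum IS of ridge-regularized random projection over ordered pairs of $l$-neighbors is $H_r(\eps;0,1+A)$. It is attained by a block with a single row.
\end{theorem}

\section{Optimal Calibration of Gaussian-output Algorithms}

Consider an algorithm with output $\cN(\mu(D),\Sigma(D))$. As in~\cite{WLMZ}, we add isotropic noise. Let $\mathcal M_\sigma$ release $r$ independent samples from $\cN(\mu(D),\Sigma(D)+\sigma I)$. We say that $\mathcal M_\sigma$ has \emph{sensitivity} $\cC_p(\Delta,\rho,\nu)$ if these Gaussians form a pair of that class on all neighboring databases. The parameters may depend on $\sigma$.

\begin{theorem}[Proof is in Appendix~\ref{app:apps}]\label{thm:cal}
Let $0<\delta\le10^{-3}\min\{\eps,1\}$. Under add/remove adjacency, every $\mathcal M_\sigma$ of sensitivity $\cC_p(\Delta,\rho,\nu)$ is $(\eps,\delta)$-DP if and only if $\delta_r^\star(\eps)\le\delta$. The same criterion applies to the Loewner subclass. It is sufficient under any adjacency relation.
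\end{theorem}

The optimal rule is therefore to take $\sigma$ as small as the test $\delta_r^\star(\eps)\le\delta$ permits. For example, the sensitivity bounds stated in~\cite{WLMZ} have $\nu=d\rho$ for Bayesian logistic regression and $d=1$ for Gaussian process regression. For one sample the test is $H_d(\eps;\Delta,e^\rho)\le\delta$ in both cases.

Since we prove domination by the aligned pair only beyond the threshold, the theorem does not make it a dominating pair for adaptive composition.

\begin{remark}\label{rem:error}
The bound in~\cite[Definition~6]{WLMZ} is zero when $\Delta=0$ and $\eps\ge\nu/2$. It rests on a lemma that covers only the order $R\preceq I$. Take $X\sim\cN(0,e^2)$ and $Y\sim\cN(0,1)$, so that $\rho=\nu=2$, and let $\eps=1$. The event $\{|x|>2\}$ gives
\[
\delta_{X,Y}(1)\ge2\Phi(-2/e)-2e\,\Phi(-2)>0.33.
\]
Hence~\cite[Theorem~7]{WLMZ} does not hold as stated. The NDIS lemma is unaffected, and it is the only result of that paper used in our proofs.
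\end{remark}

\appendix

\section{Missing Proofs for the Comparison Theorem}

Let $C(a,q)$ be the sum of a Poisson($q$) number of independent copies of $aE$. Let $T_ag(x)=\Ex\,g(x-aE)$, so that $f_{W+aE}=T_af_W$. For $a>-1$, the operators $T_a$ act on the smooth functions that are $O(1+e^x)$ together with each derivative. They commute with each other and with differentiation $\partial$, and integration by parts gives
\begin{equation}\label{eq:inv}
(1+a\partial)\,T_ag=g.
\end{equation}

\subsection{Proof for Lemma~\ref{lem:spec}}\label{app:spec}

\noindent\textbf{Existence.} For $a\ne0$,
\[
\frac w2\cdot\frac{z(z+1)}{1-az}=-\frac{wz}{2a}+q\Bigl(\frac1{1-az}-1\Bigr),\qquad q=\frac{w(1+a)}{2a^2}.
\]
So we may take $L_{w\atom a}=C(a,q)-w/(2a)$ and $L_{w\atom0}\sim\cN(w/2,w)$. Independent sums give $L_\omega$ for finitely supported $\omega$.

A general $\omega$ is the weak limit of its images under rounding toward zero to a multiple of $1/n$. Their moment generating functions converge to~\eqref{eq:mgf} on its real domain, an open interval containing $0$. The continuity theorem gives $L_\omega$, and analyticity extends the formula to complex $z$. Differentiating at $0$ gives the mean.

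\medskip\noindent\textbf{Part (i).} Let $a=e^\ell-1$. One summand of $L$ in~\eqref{eq:ndis} has logarithmic moment generating function
\[
\Bigl[-\frac{z\ell}2-\frac12\log(1-az)\Bigr]+\frac{m^2}2\Bigl[z+\frac{z^2(1+a)}{1-az}\Bigr].
\]
The second bracket equals $z(z+1)/(1-az)$. The first vanishes at $\ell=0$, and its derivative in $\ell$ is $\frac{z(z+1)}2\cdot\frac a{1-az}$. Summing over coordinates gives~\eqref{eq:mgf}, so $L$ and $L_\omega$ have the same law.

\medskip\noindent\textbf{Part (ii).} The characteristic functions given by~\eqref{eq:mgf} converge, and $x\mapsto(1-e^{-x})_+$ is bounded and Lipschitz.

\medskip\noindent\textbf{Part (iii).} Write $M_\omega(z)$ for~\eqref{eq:mgf}, and fix a small $c>0$. An atom of mass $\eta$ at $0$ is a Gaussian summand. It makes all densities smooth and positive, and gives $|M_\omega(c+iy)|\le M_\omega(c)e^{-\eta y^2/2}$. For $\mathrm{Re}\,z=c$ we have $\int_\Real e^{zx}(1-e^{x-L})_+\,dx=e^{zL}/(z(z+1))$. Fourier inversion along this line yields
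\[
\delta_\omega(\eps)=\frac1{2\pi i}\int\frac{e^{-z\eps}M_\omega(z)}{z(z+1)}\,dz,\qquad
F_\omega(a)=\frac1{2\pi i}\int\frac{e^{-z\eps}M_\omega(z)}{1-az}\,dz.
\]
The Gaussian decay permits differentiation under both integrals. Differentiating $M$ in $t$ or $b$ produces a factor $z(z+1)/2$, which cancels the first denominator. This gives~\eqref{eq:line} and the first identity in~\eqref{eq:move}. Finally $\partial_a(1-az)^{-1}=z(1-az)^{-2}$, and $zM_\omega(z)(1-az)^{-2}$ is the transform of $-f'_{L_\omega+aG}$. \qed

\subsection{Where the Densities Decrease}

Call a random variable \emph{simple} if it is a finite sum
\[
W=c+sZ+\sum_jb_jE_j+\sum_iC(a_i,q_i),\qquad s>0.
\]
The numbers $b_j$ and $a_i$ are its \emph{scales}. If $\omega$ is finitely supported with an atom at $0$, then $L_\omega$ is simple, and its scales are the other atoms of $\omega$.

\begin{lemma}[Positive scales]\label{lem:pos}
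\begin{enumerate}
\item[(i)] If $W$ is simple with nonnegative scales, then its CDF is log-concave and $f_W$ is nonincreasing on $[\Ex W,\infty)$.
\item[(ii)] If $b>0$ and $0<a_i\le b$ for all $i$, then $bE+\sum_iC(a_i,q_i)$ has a log-concave law.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $k(z)=-\log\Phi(-z)$ is convex, and $k(Z)$ has the law of $E$. For $n>q>0$, the variable $(k(Z)-\log(n/q))_+$ is an exponential with probability $q/n$ and zero otherwise. A sum of $n$ copies converges in law to $C(1,q)$. Thus $W$ is a limit in law of convex functions of standard Gaussian vectors, each containing the summand $sZ$. Their CDFs take values in $(0,1)$ and converge pointwise. By Fact~\ref{f:ehr}, the increasing function $\psi(x)=\Phi^{-1}(\Pr[W\le x])$ is concave.

Since $\log\Phi$ is concave and increasing, the CDF $\Phi\circ\psi$ is log-concave. Since $\psi(W)$ is standard normal, Jensen's inequality gives $\psi(\Ex W)\ge0$. Both factors of $f_W=(\varphi\circ\psi)\,\psi'$ are therefore nonnegative and nonincreasing on $[\Ex W,\infty)$.

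(ii) Suppose first that all $a_i<b$, and let $S=sZ+\sum_iC(a_i,q_i)$ with $s>0$. Then
\[
f_{S+bE}(x)=b^{-1}e^{-x/b}\,\Ex\bigl[e^{S/b}\mathbf 1\{S\le x\}\bigr].
\]
The expectation is proportional to the CDF of the law of $S$ tilted by $e^{x/b}$. That law is simple, with positive scales $a_i/(1-a_i/b)$. By (i), $f_{S+bE}$ is log-concave. The general case follows by letting $s\to0$ and approximating $b$ from above. \qed
\end{proof}

\begin{lemma}[Mode bound]\label{lem:mode}
Let $\beta\in(0,1)$. Suppose that $W$ is simple and log-concave, that all its scales are at least $-\beta$, and that it contains the summand $-\beta G$. Then $f_W$ is nonincreasing on $[\Ex W+3\beta,\infty)$.
\end{lemma}

\begin{proof}
Write $f=f_W$. Associate a triple $(q,a,\Gamma)$ with each non-Gaussian random summand: $(1,b_j,E)$ with $b_jE_j$, and $(q_i,a_i,G)$ with $C(a_i,q_i)$. The moment generating function $M$ of $W$ satisfies
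\[
\frac{M'(z)}{M(z)}-\Ex W=s^2z+\sum qa\,\bigl(\Ex\,e^{za\Gamma}-1\bigr).
\]
Multiplying by $M$ and inverting gives the usual integral equation for an infinitely divisible density:
\begin{equation}\label{eq:stein}
(x-\Ex W)f(x)=-s^2f'(x)+\sum qa\,\Ex\bigl[f(x-a\Gamma)-f(x)\bigr].
\end{equation}
Let $x_0$ maximize $f$, so that $f'(x_0)=0$ and $f''(x_0)\le0$. For each triple put
\[
P=qa\,\frac{\Ex f(x_0-a\Gamma)-f(x_0)}{f(x_0)},\qquad Q=qa\,\frac{\Ex f'(x_0-a\Gamma)}{f(x_0)}.
\]
Unimodality gives $Q\ge0$. Evaluating~\eqref{eq:stein} and its derivative at $x_0$ gives
\[
x_0-\Ex W=\sum P,\qquad\sum Q\le1.
\]
It therefore suffices to prove $P\le3\beta Q$ for each triple. For $a\ge0$ this holds because $P\le0$.

Now let $a=-\alpha$ with $0<\alpha\le\beta$, and put
\[
u_1=\frac{\Ex f(x_0+\alpha E)}{f(x_0)},\qquad u_2=\frac{\Ex f(x_0+\alpha G)}{f(x_0)}.
\]
If $\Gamma=E$, then~\eqref{eq:inv} gives $Q=q(1-u_1)$, so $P=\alpha Q$. If $\Gamma=G$, it gives $Q=q(u_1-u_2)$, while $P=q\alpha(1-u_2)$. We claim that
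\begin{equation}\label{eq:u}
u_2\le u_1^2,\qquad\tfrac12\le u_1\le1.
\end{equation}
This finishes the proof, since then
\[
3(u_1-u_2)-(1-u_2)\ge3u_1-2u_1^2-1=(2u_1-1)(1-u_1)\ge0.
\]

For $y,y'\ge0$, log-concavity gives $f(x_0+y+y')f(x_0)\le f(x_0+y)f(x_0+y')$. Averaging yields $u_2\le u_1^2$. Also $u_1\le1$ because $x_0$ is a maximum.

For the lower bound, \eqref{eq:inv} shows that $(1-\beta\partial)^2f$ is the density of $W$ with the summand $-\beta G$ deleted. It is nonnegative, so $e^{-x/\beta}f(x)$ is convex. Its tangent at $x_0$ gives
\[
f(x_0+t)\ge f(x_0)\,(1-t/\beta)\,e^{t/\beta}.
\]
The function $(1-y)e^y$ decreases on $[0,\infty)$ and $\alpha\le\beta$. Hence $f(x_0+\alpha y)\ge f(x_0)(1-y)e^y$ for $y\in[0,1]$, and $u_1\ge\int_0^1(1-y)\,dy=\frac12$. This proves~\eqref{eq:u}. \qed
\end{proof}

\begin{lemma}[Scales of both signs]\label{lem:signed}
Let $\beta\in(0,1)$ and $A\ge0$. Let $\omega$ be finitely supported in $[-\beta,A]$, with an atom at $0$. Then the density of $L_\omega-\beta G$ is nonincreasing on $[\,|\omega|/2+A+\beta,\infty)$.
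\end{lemma}

\begin{proof}
Let $S=\sum_{i=1}^nC(a_i,q_i)$ collect the summands with positive scales, ordered so that $a_1>\dots>a_n$. Realize $S$ by a unit-rate Poisson process on consecutive intervals of lengths $q_1,\dots,q_n$, where each point in the $i$th interval contributes an independent copy of $a_iE$.

Condition on the position of the first point, or on there being none. If there is none, then $S=0$. If it lies in the $i$th interval, then $S$ has the law of
\[
a_iE+C(a_i,q')+\sum_{j>i}C(a_j,q_j)\qquad\text{for some }q'\le q_i.
\]
This law is log-concave by Lemma~\ref{lem:pos}(ii), and its mean is at most $\Ex S+A$.

The summands of $L_\omega$ with negative scales, together with one of the two exponentials in $-\beta G$, have a log-concave sum by the reflection of the same lemma. The other exponential and the Gaussian are log-concave too. Each conditional law of $L_\omega-\beta G$ thus satisfies Lemma~\ref{lem:mode}, with mean at most $|\omega|/2-2\beta+A$. All the conditional densities are nonincreasing on the stated interval, and so is their mixture. \qed
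\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:spec}(i), it suffices to prove $\delta_\omega(\eps)\le\delta_{\omega'}(\eps)$ for admissible $\omega\sqsubseteq\omega'$ supported in $[-A,A]$ and $[0,A]$ respectively, when $\eps\ge|\omega'|/2+2A$. Note that $|\omega|\le|\omega'|$.

\medskip\noindent\textbf{Discretization.}
Round both measures toward zero to multiples of $1/n$, add $\frac1n\atom0$ to each, and increase $\eps$ by $\frac1{2n}$. Rounding is a nondecreasing map, so it preserves $\sqsubseteq$. The other hypotheses are preserved as well. By Lemma~\ref{lem:spec}(ii), we may therefore assume that both measures are finitely supported and have atoms at $0$.

\medskip\noindent\textbf{Sweeping the negative mass.}
Let $\omega^{(b)}$ be the image of $\omega$ under $a\mapsto\max\{a,b\}$. Increase $b$ from the smallest atom of $\omega$ to $0$. While $b$ lies between consecutive atoms, the only change is the motion of one atom, of fixed mass $w$, located at $b$. By~\eqref{eq:move},
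\[
\frac d{db}\delta_{\omega^{(b)}}(\eps)=-\frac w2\,f'_{L_{\omega^{(b)}}+bG}(\eps).
\]
This is nonnegative by Lemma~\ref{lem:signed} with $\beta=-b\le A$. Continuity in $b$ gives $\delta_\omega(\eps)\le\delta_{\omega^{(0)}}(\eps)$.

\medskip\noindent\textbf{Interpolating.}
Let $\omega_t=(1-t)\omega^{(0)}+t\omega'$ and $F=F_{\omega_t}$. For $a\in[0,A]$, the variable $L_{\omega_t}+aG$ is simple with nonnegative scales. Its mean is at most $|\omega'|/2+2A\le\eps$. Lemma~\ref{lem:pos}(i) and~\eqref{eq:move} give $F'(a)\ge0$. The measure $\omega^{(0)}$ has the same total mass as $\omega$ and agrees with it on $(0,\infty)$. Hence~\eqref{eq:line} gives
\[
2\frac d{dt}\delta_{\omega_t}(\eps)=F(0)\bigl(|\omega'|-|\omega|\bigr)+\int_0^AF'(a)\bigl(\omega'[a,\infty)-\omega[a,\infty)\bigr)\,da\ge0.
\]
Thus $\delta_{\omega^{(0)}}(\eps)\le\delta_{\omega'}(\eps)$. \qed

\subsection{Proof for Proposition~\ref{prop:thr}}\label{app:thr}

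\noindent\textbf{Part (i).} We may assume $c\ge0$. Fix $b\in(c/2,1)$, let $w=\kappa(\log2)-\kappa(\log(1+b))$, and take
\[
m'=(\Delta,0),\quad R'=\diag(1,2),\qquad m=(\Delta,\sqrt w),\quad R=\diag(1,1+b).
\]
Then $\omega$ is obtained from $\omega'$ by moving the mass on $(b,1]$ to $b$. So $\omega\sqsubseteq\omega'$, $A=1$, and the pairs have the same KL divergence $K$.

Let $\eps=K+c$ and $\omega_t=(1-t)\omega+t\omega'$. For $a\in[b,1]$, write $L_{\omega_t}+aG=K+\Delta Z+S$. The law of $S$ does not depend on $\Delta$, its mean is $2a$, and its second moment is bounded uniformly in $t$ and $a$. By~\eqref{eq:move}, as $\Delta\to\infty$,
\[
\Delta^3F'_{\omega_t}(a)=-\Ex\Bigl[(S-c)\,\varphi\Bigl(\frac{S-c}\Delta\Bigr)\Bigr]\longrightarrow-(2a-c)\varphi(0)
\]
uniformly in $t$ and $a$. For large $\Delta$, every $F_{\omega_t}$ is thus strictly decreasing on $[b,1]$. Then~\eqref{eq:line} gives $\delta_{\omega'}(\eps)<\delta_\omega(\eps)$.

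\medskip\noindent\textbf{Part (ii).} Let $K=\KL(X'\|Y')$, $A=\|R'-I\|$ and $\eps_0=K+2A$. We may assume $\eps_0>0$. Since the IS is nonincreasing in $\eps$, it suffices to show that $\delta_{X',Y'}(\eps_0)>10^{-3}\min\{\eps_0,1\}$.

Put $s=\sqrt{2K-\kappa(\log(1+A))}$, and consider the pair with mean $(0,s)$ and covariance $\diag(1+A,1)$. Its measure has mass $2K$ and lies below $\omega'$ in the order $\sqsubseteq$, by~\eqref{eq:tail}. Its variable~\eqref{eq:ndis} satisfies
\[
L-\eps_0=\tfrac A2(Z_1^2-5)+sZ_2.
\]
The events $\{Z_1^2\ge7,\,Z_2\ge0\}$ and $\{Z_1^2\ge5,\,Z_2\ge1\}$ have probabilities $0.00407\ldots$ and $0.00402\ldots$. On them $L-\eps_0$ is at least $A$ and at least $s$, respectively. With $v=\max\{A,s\}$, Theorem~\ref{thm:main} gives
\[
\delta_{X',Y'}(\eps_0)\ge0.004\,(1-e^{-v}).
\]
If $v>\frac12$, then $1-e^{-v}>0.39$. If $v\le\frac12$, then $\kappa(\log(1+A))\le A^2/2$ gives $\eps_0\le2v+\frac34v^2\le\frac{19}8v$, so $1-e^{-v}\ge\frac34v>0.31\,\eps_0$. Either case gives the claim. \qed

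\section{Missing Proofs for the Toolbox}

\subsection{Proofs for Theorems~\ref{thm:closed} and~\ref{thm:worst}}\label{app:tools}

When $\omega'$ is supported in $[0,\infty)$, checking $\omega\sqsubseteq\omega'$ amounts to comparing the total masses and the tails~\eqref{eq:tail}.

\medskip\noindent\textbf{Theorem~\ref{thm:closed}.}
Let $\omega'$ be the measure of the one-dimensional pair $(\mu,\tau)$. Both $\omega$ and $\omega'$ have mass $2K$, and both tails vanish for $u>\log\tau$. For $0<u\le\log\tau$, the sum in~\eqref{eq:tail} has at least one term, so
\[
\omega[e^u-1,\infty)\le2K-\kappa(u)=\omega'[e^u-1,\infty).
\]
Since $\tau-1\le\|R-I\|$, Theorem~\ref{thm:main} gives the upper bound. If $R\succeq I$, then $2K\atom0\sqsubseteq\omega$, and the same theorem gives the lower bound. \qed

\medskip\noindent\textbf{Theorem~\ref{thm:worst}.}
Let $(m,R)$ be in the class, and let $\omega^\star$ be the measure of the aligned pair. By Fact~\ref{f:maj}, $(|\ell_i|^p)_i\prec_w((\ell_i^\star)^p)_i$. Because $p\le2$, the function $\kappa(x^{1/p})=\sum_{j\ge2}x^{j/p}/j!$ is convex and increasing. For every $u\ge0$ we therefore have
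\[
\|m\|^2+\sum_i\bigl(\kappa(|\ell_i|)-\kappa(u)\bigr)_+\le\Delta^2+\sum_i\bigl(\kappa(\ell_i^\star)-\kappa(u)\bigr)_+.
\]
At $u=0$ this gives $|\omega|\le|\omega^\star|$. For $0<u\le\rho=\ell_1^\star$, the left side is at least $\omega[e^u-1,\infty)$ and the right side equals $\omega^\star[e^u-1,\infty)$. For $u>\rho$ both tails vanish.

Hence $r\omega\sqsubseteq r\omega^\star$. Also $|e^{\ell_i}-1|\le e^\rho-1$ for all $i$, so Theorem~\ref{thm:main} gives the upper bound. The aligned pair belongs to the class and attains it. Proposition~\ref{prop:thr}(ii) gives the sufficient condition on $\delta_r^\star$.

If $\nu^p=k\rho^p$, the $r$ samples have $rk$ coordinates with variance ratio $e^\rho$. These carry a mean shift of norm $\sqrt r\Delta$, and the other coordinates do not differ. A rotation gives $H_{rk}(\eps;\sqrt r\Delta,e^\rho)$. \qed

\subsection{Proofs for Propositions~\ref{prop:major} and~\ref{prop:two} and Theorem~\ref{thm:all}}\label{app:all}

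\noindent\textbf{Proposition~\ref{prop:major}.}
Add $\eta\atom0$ to both measures, interpolate linearly, and let $f=f_{L_{\omega_t}}$. A coordinate with $m_i=0$ and $\ell_i=\pm y$, where $y\ge0$, contributes to $\int F_{\omega_t}\,d\omega$ the amount
\[
\int_0^\infty f(\eps\mp x)\int_0^y\exp\Bigl(-\frac x{|e^{\pm u}-1|}\Bigr)\,du\,dx.
\]
For either sign the inner integrand is nonnegative and increasing in $u$. So this amount is a convex nondecreasing function of $y$ that vanishes at $0$. The coordinates outside $J$ cancel in~\eqref{eq:line}. Applying Fact~\ref{f:maj} to each sign shows that the derivative is nonnegative. Now let $\eta\to0$. \qed

\medskip\noindent\textbf{Proposition~\ref{prop:two}.}
Let $\alpha_1,\dots,\alpha_n$ be the distinct eigenvalues of $R-I$. Let $w_j$ be the squared norm of the projection of $m$ on the $j$th eigenspace, and let $\bar\omega$ be the measure of $(0,R)$. The feasible $w$ form the polytope
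\[
w\ge0,\qquad\sum_jw_j\le\Delta^2,\qquad\sum_j\frac{w_j}{1+\alpha_j}\le\Delta^2.
\]
Fix $\eta>0$, and let $w$ maximize $\delta_\omega(\eps)$ for $\omega=\eta\atom0+\bar\omega+\sum_jw_j\atom{\alpha_j}$. We show that $w$ has at most two nonzero entries. A limit point as $\eta\to0$ then proves the proposition, by Lemma~\ref{lem:spec}(ii).

\smallskip\noindent\emph{First-order conditions.}
By~\eqref{eq:line}, $w$ maximizes the linear function $w'\mapsto\sum_jF_\omega(\alpha_j)w'_j$ on the polytope. Linear programming duality gives $\gamma_1,\gamma_2\ge0$ with
\[
F_\omega(\alpha_j)=\gamma_1+\frac{\gamma_2}{1+\alpha_j}\qquad\text{whenever }w_j>0.
\]
Suppose that at least three of the $\alpha_j$ have $w_j>0$. Let $b_1$ be the smallest of them, $b_3$ the largest, and $b_2$ one in between. As $F_\omega>0$, the multipliers are not both zero. Put
\[
g(x)=f_{L_\omega}(x)-\gamma_1-\gamma_2e^{x-\eps}.
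\]
Since $\Ex\,e^{-aE}=1/(1+a)$, the conditions say that $T_{b_j}g(\eps)=0$ for $j=1,2,3$.

Let $v=T_{b_1}T_{b_3}g$. Then $v=f_V-h$, where
\[
V=L_\omega+b_1E_1+b_3E_2,\qquad h(x)=\gamma_1+\frac{\gamma_2e^{x-\eps}}{(1+b_1)(1+b_3)}.
\]
By~\eqref{eq:inv}, both $v+b_1v'$ and $v+b_3v'$ vanish at $\eps$. Thus $v(\eps)=v'(\eps)=0$. We claim that
\begin{equation}\label{eq:claim}
v(x)<0\ \text{ for all real }x\ne\eps,\qquad v''(\eps)<0.
\end{equation}

\smallskip\noindent\emph{Proof of the claim.}
Let $\theta=h'(\eps)/h(\eps)\in[0,1]$. The function $e^{-\theta x}h(x)$ is convex and has a critical point at $\eps$, so it is minimal there. The function $e^{-\theta x}f_V(x)$ has the same value at $\eps$ and a critical point there too. It suffices to show that any critical point of the latter is its strict global maximum and has negative second derivative.

Up to a constant, $V=\sqrt\eta Z+V_1+V_2$. Here $V_2=\frac12\sum_ia_iZ_i^2$ comes from $\bar\omega$, and $V_1=\sum_jL_{w_j\atom{\alpha_j}}+b_1E_1+b_3E_2$. All scales of $V_1$ lie in $[b_1,b_3]$. Group its positive Poisson summands, if any, with $b_3E_2$, and its negative ones, if any, with $b_1E_1$. Lemma~\ref{lem:pos}(ii) and its reflection show that $V_1$ is log-concave.

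Tilting by $e^{-\theta x}$ acts on each summand separately. It is well defined because all scales exceed $-1$. The Gaussian is shifted, $V_1$ stays log-concave, and $V_2$ becomes $\frac12\sum_ia_iZ_i^2/(1+\theta a_i)$. By Fact~\ref{f:uni}, the tilted law of $V$ is a translate of the law of $\sqrt\eta Z+U\xi$ for some $\xi$. Let $\phi$ be the density of this sum and $\varphi_\eta$ that of $\sqrt\eta Z$. Integrating over $U$ gives
\[
\frac{\phi'(x)}{\varphi_\eta(x)}=\Ex\,\frac{1-e^{(2x\xi-\xi^2)/(2\eta)}}{\xi},
\]
with the integrand read as $-x/\eta$ at $\xi=0$. The derivative of the right side is $-\eta^{-1}\Ex\,e^{(2x\xi-\xi^2)/(2\eta)}<0$. So any zero of $\phi'$ is the strict global maximum of $\phi$, and $\phi''<0$ there. This proves~\eqref{eq:claim}.

\smallskip\noindent\emph{Contradiction at $b_2$.}
Let $u=T_{b_2}v$. By~\eqref{eq:inv}, $T_{b_2}g=(1+b_1\partial)(1+b_3\partial)u$. If $b_2=0$, then $u=v$ and $T_{b_2}g(\eps)=b_1b_3v''(\eps)>0$.

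If $b_2\ne0$, then $u(\eps)<0$ by~\eqref{eq:claim}. The identity $u+b_2u'=v$ gives $u'=-u/b_2$ and $u''=u/b_2^2$ at $\eps$. Hence
\[
T_{b_2}g(\eps)=u(\eps)\,\frac{(b_2-b_1)(b_2-b_3)}{b_2^2}>0.
\]
Both cases contradict $T_{b_2}g(\eps)=0$. \qed

\medskip\noindent\textbf{Theorem~\ref{thm:all}.}
A maximizer exists by compactness and continuity. By Proposition~\ref{prop:two}, we may keep its $R$ and assume, in a suitable eigenbasis, that $m_i=0$ for $i>2$.

Among the indices $i>2$, replace the positive $\ell_i$ by the greedy vector with cap $\rho$ and the same sum. Do the same to the absolute values of the negative $\ell_i$. This preserves the constraints of $\cC_1$ and membership in the Loewner subclass. By Proposition~\ref{prop:major}, it does not decrease the IS. At most one entry of each sign is left outside $\{-\rho,0,\rho\}$. Move these entries to positions $3$ and $4$. \qed

\section{Missing Proofs for the Applications}\label{app:apps}

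\noindent\textbf{Proof for Theorem~\ref{thm:rp}.}
Let $D$ be $D'$ with the block $B$ inserted, and put $\Sigma=D'^\top D'+\lambda I$. For one sample in the order $(D,D')$, we have $m=0$ and $R-I=\Sigma^{-1/2}B^\top B\,\Sigma^{-1/2}$. So $a_i\ge0$ and $\sum_ia_i\le\|B\|_F^2/\lambda\le A$.

For $u\ge0$, the function $a\mapsto(a-\log(1+a)-\kappa(u))_+$ is convex and nondecreasing on $[0,\infty)$, and it vanishes at $0$. Fact~\ref{f:maj} and~\eqref{eq:tail} give $\omega\sqsubseteq\omega'$, where $\omega'$ is the measure of the one-dimensional pair $(0,1+A)$.

In the opposite order every $\ell_i$ changes sign. The measure is then supported in $(-1,0]$ and has mass at most $|\omega|$, so it also lies below $\omega'$. Moreover $\|R^{-1}-I\|\le A$. Multiplying the measures by $r$ and applying Theorem~\ref{thm:main} bounds both orders by $H_r(\eps;0,1+A)$. Equality holds in the first order when $D'=0$ and $B$ is one row of norm $l$. \qed

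\medskip\noindent\textbf{Proof for Theorem~\ref{thm:cal}.}
If $\delta_r^\star(\eps)\le\delta$, then Theorem~\ref{thm:worst} applies and bounds the IS of every ordered neighboring pair by $\delta$.

Conversely, rescale the two Gaussians of the aligned pair by a common factor so that both covariances exceed $\sigma I$. Choose $\mu(D)$ and $\Sigma(D)$ so that $\mathcal M_\sigma$ samples from the first on databases of even size and from the second on databases of odd size. Both orders of this pair lie in the class, and their covariances are Loewner-comparable. The mechanism has neighboring outputs with IS equal to $\delta_r^\star(\eps)$, so it is not $(\eps,\delta)$-DP if $\delta_r^\star(\eps)>\delta$. \qed

\end{document}
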